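# Deep identity-initialized quantum circuits can overfit benignly at the minimax rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Double descent suggests that a parameterized quantum circuit (PQC) can improve as it grows past the interpolation threshold, but it does not say how good the circuit becomes. We show that it can become statistically optimal. We study data re-uploading circuits on any fixed number of qubits, initialized as a long product of identity blocks and trained by gradient flow on all angles. Inputs have a bounded density in dimension $d\ge3$, and labels are bounded and noisy. For block depths in an explicit window, training fits every label exactly with high probability and yet yields a consistent estimator. For $d\ge5$ and densities also bounded below, a suitable block depth gives the minimax rate for every Sobolev smoothness up to $d-2$. Polynomial depth suffices if the output is rescaled by a polynomial factor, or if each block carries a spin echo. With neither modification, we prove consistency at polynomial depth for $d\ge5$, and the optimal rate at exponential depth. We make no assumption on the loss landscape or on the spectrum of any Hessian or Jacobian.

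---

Does a very deep quantum circuit that has memorized noisy data also learn from it? Generalization bounds based on gate counting [1] are silent once the number of parameters $p$ exceeds the number of samples $N$. Kempkes et al. [2] recently studied this regime. Under assumptions on the spectra of several matrices, they find that upper and lower bounds on the risk peak at $p=N$, and they observe a second descent numerically. They leave open when overparameterization brings an overall improvement. Answering this requires knowing where the second descent ends, since it could end at the risk of a useless predictor.

In classical learning theory, interpolation with vanishing excess risk is called *benign overfitting* [3]. It is delicate in fixed dimension, where interpolation with the Laplace kernel is inconsistent at every bandwidth [4]. Belkin, Rakhlin and Tsybakov obtained optimal rates by local averaging with a singular kernel [5]. Haas et al. obtained them, up to a squared logarithm, by adding a narrow spike to a smooth kernel [6].

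For quantum models, Peters and Schuld exhibited benign overfitting for a single encoding layer with an optimized observable and equally spaced scalar inputs [7]. Tomasi, Anthoine and Kadri proved consistency for a designed sum of two quantum kernels, with targets in the Hilbert space of the base kernel [8]. Both works fit a linear model instead of training gates. Gate training has been analyzed for wide circuits [9], and for quantum signal processing on sparse data over bounded time intervals [10]. Deep encodings of high-dimensional data can also destroy predictive power [11]. We know of no earlier proof that a gradient-trained PQC interpolates noisy data and is consistent.

In this work, we give such a proof for re-uploading circuits [12] with the identity-block initialization of Grant et al. [13]. We determine the function that training finds, including in a regime where it differs from the prediction of the linearized model, and we then bound its risk. No spike has to be added by hand, because the deep layers of each block supply one.

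## Preliminaries

We observe $N$ independent samples $(x_i,y_i)$, with $x_i\in[-\pi,\pi)^d$ and $y_i\in[-1,1]$. The input law $\mu$ has a bounded density. The best predictor for the squared loss is $\eta(x)=\mathbb E[y\mid x]$, and the excess risk of $f$ is proportional to $\|f-\eta\|_\mu^2$, the squared $L^2(\mu)$ distance.

The circuit acts on $n\ge1$ qubits. A *column* applies a gate $R_Y(\vartheta_3)R_Z(\vartheta_2)R_X(\vartheta_1)V$ to every qubit, with separate angles. Here $V$ is the Haar-random initial value of the gate.

A *layer* is a fixed sequence of rounds, each preceded by a column. One round applies $CZ$ along the edges of a connected graph on the qubits. The other rounds apply encoding gates $R_X(x^{(s)})$ to distinct qubits, and each coordinate is uploaded once per layer. For $n=d$ and a ring, this includes the layer of Ref. [2] with one extra column.

Let $\mathcal U_m(x,\vartheta)$ consist of a frozen Haar-random $n$-qubit gate followed by $B$ layers. All random gates are independent. We define
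$$W_m=\mathcal U_m(x,\vartheta_m^-)^\dagger\,\mathcal U_m(x,\vartheta_m^+),\qquad U=W_M\cdots W_1,\qquad f_\vartheta(x)=c\,\langle0|U^\dagger X_1U|0\rangle .$$
There are $p=\Theta(BM)$ angles. They start at zero, so each block starts as the identity. They all follow the gradient flow of the empirical risk $\frac1N\sum_i\ell(f_\vartheta(x_i),y_i)$, without regularization or early stopping. We consider three protocols.

- **Plain.** The output scale $c>1$ is a constant, and $\ell(f,y)$ is the binary relative entropy $\mathrm{KL}\big(\frac{c+y}{2c}\,\big\|\,\frac{c+f}{2c}\big)$. For $y=\pm1$ this is, up to an additive constant, the cross-entropy of the measurement outcome with label smoothing.
- **Echoed.** This is the plain protocol with each $W_m$ replaced by the product of $EW_mE$ over $E=I,\,Y_1,\,Z_\star,\,Y_1Z_\star$, with shared angles. Here $Z_\star$ is the reflection $2|0\rangle\langle0|-I$ on qubits $2,\dots,n$, and $Z_\star=I$ if $n=1$. This is a dynamical decoupling sequence [14].
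- **Rescaled.** As in Ref. [2], $\ell(f,y)=\frac12(f-y)^2$ and $c$ is large. This is the lazy regime of Ref. [15].

Put $\sigma(h)=c\sin h$ in the first two protocols, with $\sigma^{-1}$ the principal branch, and $\sigma(h)=h$ in the third. For an absolute constant $a$, we assume one of the following depth conditions.

- **(D1)** The protocol is echoed, or rescaled with $c\ge N^a$, and $M\ge N^a$.
- **(D2)** The protocol is plain and $M\ge\exp(N^a)$.
- **(D3)** The protocol is plain, $d\ge5$, $1\le N/B\le(\log N)^{1/10}$, and $M\ge N^a$.

## Benign overfitting in PQCs

**Theorem 1 (Benign overfitting, informal).** *Fix $n\ge1$, $d\ge3$ and $\varepsilon>0$. Let $N^{2/d+\varepsilon}\le B=o(N)$, and assume one of (D1)–(D3). With probability tending to one, gradient flow converges to a circuit that fits every label exactly. Its prediction converges in $L^2(\mu)$, in probability, to $\sigma(h_\star)$, where*
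$$h_\star(x)=\mathbb E[\sigma^{-1}(y)\mid x].$$
*Suppose also that $d\ge5$, the density is bounded below, and $h_\star$ has Sobolev smoothness $0<\beta\le d-2$. Then, under (D1) or (D2), the choice $B\asymp N^{(2\beta+2)/(2\beta+d)}$ gives squared error $O(N^{-2\beta/(2\beta+d)})$.*

The formal statements are in Appendix A. No estimator achieves a better rate over a Sobolev ball [16].

In the rescaled protocol, the limit $\sigma(h_\star)$ is $\eta$. At constant output scale, the circuit averages rotation angles instead of labels, and the limit is
$$c\sin\mathbb E[\arcsin(y/c)\mid x]=\eta(x)+O(c^{-2}).$$
For binary labels, its sign is exactly the Bayes classifier. For real labels, a fixed monotone change of the labels and of the output removes the bias (Corollary A.3).

The proof has three steps.

1. Each upload moves the frequencies of the circuit by one step of a random walk, as observed in Ref. [17]. In an identity block, the gradient with respect to a gate in layer $b$ sees at most $b$ steps. Summing over layers makes the tangent kernel $k$ a truncated *Green's function*, whose Fourier coefficients are of order $|\nu|^{2-d}$ for $1\le|\nu|\lesssim\sqrt B$ (Appendix B).
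2. Each data point can be fitted by a bump of height one and width $B^{-1/2}$ at a squared-norm cost of about $1/B$. These bumps occupy a volume of order $NB^{-d/2}$ and act as a ridge penalty $B/N$. Our window makes both quantities small (Appendix C).
3. Along the training path, the many noncommuting small rotations add up to a single $Y$ rotation. Its angle converges to the minimum-norm interpolant of the values $\sigma^{-1}(y_i)$ for the kernel $k$ (Appendix D). Kernel-valued controls of this kind also arise in deep residual networks [18].

The upper end of the window is sharp in the following sense. If $N\ll B\le N^2$ and (D1) or (D2) holds, the circuit still interpolates, but its prediction tends to zero.

## Comparison with underparameterized circuits

Fix $B$ and vary the number of blocks $M$ in the rescaled protocol, in the limit $c=\infty$. If the noise variance is bounded below, each member of this family with $p\le N$ has excess risk of order at least $B/N$ (Proposition A.4).

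Now take $d\ge5$, $\beta=d-2$, and the density condition and block depth of Theorem 1. Sufficiently deep members then have excess risk $O((B/N)^2)$. In dimension $d=8$, the two rates are $N^{-0.3}$ and $N^{-0.6}$. Along this depth axis, overparameterization therefore brings a polynomial improvement.

## Discussion

Once there are enough blocks, our risk bounds depend on the block depth and not on the number of parameters. A single qubit is enough for them to be optimal.

The results have limits. The number of qubits is fixed and the constants depend on it, so we claim no quantum advantage. We use exact gradients and a scalar output. The exponent $a$ is not optimized, and we do not describe the risk near $p=N$. The comparison above is at fixed $B$, so it does not exclude other underparameterized models that attain the minimax rate. Whether the plain protocol attains that rate at polynomial depth remains open.

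---

# Supplementary Material

## Appendix A: Framework and formal statements

Distances between inputs are taken on the torus. For $\nu\in\mathbb Z^d$ put $\langle\nu\rangle=1+|\nu|$, and let $\|h\|_{H^\beta}^2=\sum_\nu\langle\nu\rangle^{2\beta}|\hat h(\nu)|^2$.

Positive constants $C$ and $\gamma$ may change from line to line. They may depend on $n$, $d$, $\varepsilon$, the layer, and the assumed density and Sobolev bounds. In the plain and echoed protocols they may also depend on $c$. Throughout, $N$ is large in terms of these quantities.

Let $q=\Theta(B)$ be the number of angles per block, and write $j\in m$ if angle $j$ belongs to block $m$. Commuting the fixed gates past the rotations and cancelling them gives the ordered product
$$W_m=\prod_{j\in m}e^{-i\vartheta_jA_j(x)/2},\qquad A_j(x)=\pm\,\mathcal V_j(x)^\dagger P_j\mathcal V_j(x).$$
Here $P_j$ is the Pauli generator of rotation $j$, and $\mathcal V_j(x)$ is the part of $\mathcal U_m(x,0)$ that precedes it. The sign is negative for $\vartheta_m^-$. Define
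$$G=Y\otimes|0\rangle\langle0|^{\otimes(n-1)},\qquad\varphi_j(x)=\tfrac12\operatorname{Tr}[GA_j(x)]\in[-1,1],\qquad k(x,x')=\mathbb E\sum_{j\in m}\varphi_j(x)\varphi_j(x').$$

Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$, and let $K=(k(x_i,x_{i'}))_{i,i'}$. The minimum-norm interpolant of $v\in\mathbb R^N$ is $\mathcal Iv=\sum_i(K^{-1}v)_i\,k(\cdot,x_i)$, and $\|\mathcal Iv\|_{\mathcal H}^2=v^\top K^{-1}v$. We apply $\mathcal I$ to a function through its sample values. Set $h_S=\mathcal I\big((\sigma^{-1}(y_i))_i\big)$.

**Theorem A.1 (Outcome of training).** *There is an absolute constant $a$ with the following property. Let $d\ge3$ and $N^{2/d+\varepsilon}\le B\le N^2$, and assume one of (D1)–(D3). There is an event $\mathcal E$, determined by the inputs and the initialization, on which $K$ is invertible and, for all labels in $[-1,1]$, gradient flow converges to a point $\hat\vartheta$ with*
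$$f_{\hat\vartheta}(x_i)=y_i\ \text{ for all } i,\qquad\sup_x|f_{\hat\vartheta}(x)-\sigma(h_S(x))|\le1/N.$$
*We have $\mathbb P(\mathcal E^c)\le C/N$ under (D1) and (D2), and $\mathbb P(\mathcal E^c)\le CN^{-1/4}$ under (D3).*

Put $\lambda=B/N$ and $\rho=NB^{-d/2}\le N^{-\varepsilon}$. Let $V=\rho$ for $d=3$, $V=\rho\log N$ for $d=4$, and $V=\rho^{2/(d-2)}$ for $d\ge5$.

**Theorem A.2 (Risk).** *In the setting of Theorem A.1, let $\mathcal R=\mathbb E\big[1_{\mathcal E}\|f_{\hat\vartheta}-\sigma(h_\star)\|_\mu^2\big]$.*

*(a) If $B=o(N)$, then $\mathcal R\to0$.*

*(b) Let $B\le N$, and let $h_\star$ agree $\mu$-almost everywhere with a function of bounded $H^\beta$ norm. Assume that $0<\beta\le(d-2)/2$, or that $0<\beta\le d-2$ and the density is bounded below on the torus. Then*
$$\mathcal R\le C\big(\lambda^{2\beta/(d-2)}+V\big).$$
*For $d\ge5$ and $B\asymp N^{(2\beta+2)/(2\beta+d)}$, this is $O(N^{-2\beta/(2\beta+d)})$.*

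*(c) If $B/N\to\infty$, then $\mathbb E\big[1_{\mathcal E}\|f_{\hat\vartheta}\|_\mu^2\big]\to0$.*

**Corollary A.3 (Regression and classification).** *Let $\chi(y)=\sigma(y\,\sigma^{-1}(1))$, an odd increasing bijection of $[-1,1]$. Train on the labels $\chi(y_i)$, clip the output to $[-1,1]$, and apply $\chi^{-1}$. Call the result $\hat\eta$, with $\hat\eta=0$ if training does not converge. Then (a) and (b) hold for $\mathbb E\|\hat\eta-\eta\|_\mu^2$, with $\eta$ in place of $h_\star$. For labels $\pm1$ and $B=o(N)$, the classifier $\operatorname{sign}f_{\hat\vartheta}$ is Bayes consistent.*

*Proof.* For the new labels, $\sigma(h_\star)=\chi(\eta)$. The map $\chi^{-1}$ is Lipschitz, and the error on $\mathcal E^c$ is bounded. Finally, $\chi$ fixes $\pm1$ and preserves signs, and the excess classification error is at most $\|\hat\eta-\eta\|_\mu$. ∎

We use coordinates $w$ given by $\vartheta=w/\sqrt M$ (plain), $\vartheta=w/(4\sqrt M)$ (echoed) and $\vartheta=w/(c\sqrt M)$ (rescaled). We also use the summed loss $F(w)=\sum_i\ell(f_w(x_i),y_i)$. These conventions only change the unit of time. Put $\Phi(x)=M^{-1/2}(\varphi_j(x))_{j\le p}$.

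As $c\to\infty$, the rescaled model tends to $\langle w,\Phi(x)\rangle$ by the proof of Lemma D.3. This is what we mean by $c=\infty$. Theorems A.1 and A.2 include this case.

**Proposition A.4 (Underparameterized circuits).** *Consider the rescaled protocol with $c=\infty$ and $p\le N$, and suppose that $\operatorname{Var}(y\mid x)\ge v_0>0$ almost surely. For any $\delta\in(0,1)$, with probability at least $1-\delta$ over the inputs and the initialization, the average of $\|f_{\hat w}-\eta\|_\mu^2$ over the labels is at least $\delta v_0B/N$, where $\hat w$ is the limit of the flow.*

## Appendix B: The kernel of an identity block

On traceless Hermitian matrices with the Hilbert–Schmidt inner product, define
$$\Gamma_m(x,x')[H]=\tfrac12\sum_{j\in m}\operatorname{Tr}[HA_j(x')]\,A_j(x).$$
Let $\phi(t)=(1+2\cos t)/3$. Then $|\phi(t)|\le e^{-\gamma t^2}$ on $[-\pi,\pi]$.

**Lemma B.1.** *The kernel depends only on $z=x-x'$, and $\mathbb E\,\Gamma_m(x,x')=k(z)\,\mathrm{Id}$. Moreover,*
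$$\mathbb E\,\varphi_j(x)\varphi_j(x')=\frac{2^{n-1}}{4^n-1}\,\kappa_j(z),\qquad\kappa_j(z)=\mathbb E\prod_{s=1}^d\phi(z^{(s)})^{T_{j,s}} .$$
*For an angle in layer $b$, the $T_{j,s}$ are random integers in $[0,b]$ with $\mathbb P(\min_sT_{j,s}<\gamma b)\le Ce^{-\gamma b}$.*

*Proof.* First average over the initial $n$-qubit gate. By Schur's lemma, for traceless $H$, the mean of $\operatorname{Tr}[HA_j(x')]A_j(x)$ is $\operatorname{Tr}[A_j(x)A_j(x')]\,H/(4^n-1)$. It remains to compute $\kappa_j=2^{-n}\mathbb E\operatorname{Tr}[A_j(x)A_j(x')]$. We propagate $P_j\otimes P_j$ backwards, using a Markov chain on Pauli supports as in Ref. [19].

For a nonempty set $\Lambda$ of qubits, let $\Xi_\Lambda$ be the average of $P\otimes P$ over Pauli strings with support $\Lambda$. Averaging over a column sends $P\otimes P'$ to $\delta_{PP'}\Xi_{\operatorname{supp}P}$. A round together with the column before it therefore acts in one of two ways.

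- An encoding round multiplies $\Xi_\Lambda$ by $\phi(z^{(s)})$ for each coordinate $s$ uploaded inside $\Lambda$. This holds because $3\phi(t)$ is the trace of a Bloch-sphere rotation by $t$.
- The $CZ$ round sends $\Xi_\Lambda$ to $\mathbb E\,\Xi_{\Lambda'}$. Here $\Lambda'$ is the support, after conjugation, of a uniformly random string with support $\Lambda$.

The functional $A\otimes A'\mapsto2^{-n}\operatorname{Tr}AA'$ equals one on every $\Xi_\Lambda$. This proves the formula, with $T_{j,s}$ counting the uploads of coordinate $s$ that fall inside the current support.

Let $u\in\Lambda$, and consider the string with $X$ at $u$ and $Z$ elsewhere on $\Lambda$. After the $CZ$ round, its support contains $u$ and every neighbor of $u$ outside $\Lambda$. So, with probability at least $3^{-n}$, the support keeps a prescribed member or gains a prescribed neighbor. By connectivity, any $n+1$ consecutive layers increase $T_{j,s}$ with probability at least $\gamma$, whatever the past. A binomial tail bound finishes the proof. ∎

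**Lemma B.2.** *For an angle in layer $b$,*
$$|\kappa_j(z)|\le Ce^{-\gamma b|z|^2},\qquad0\le\hat\kappa_j(\nu)\le Cb^{-d/2}e^{-\gamma|\nu|^2/b}.\tag{1}$$
*For $d\ge3$ we have $k(0)\asymp B$, $|k(z)|\le C\min(B,|z|^{-2})$, and*
$$\hat k(\nu)\le C\langle\nu\rangle^{2-d}\ \text{ for all }\nu,\qquad\hat k(\nu)\ge\gamma\langle\nu\rangle^{2-d}\ \text{ if }\langle\nu\rangle^2\le\gamma B.\tag{2}$$

*Proof.* The Fourier coefficients of $\phi^t$ are the law at time $t$ of the walk with uniform steps in $\{-1,0,1\}$. For $t\ge1$, its mass at $u$ is at most $Ct^{-1/2}e^{-\gamma u^2/t}$, and it is at least $\gamma t^{-1/2}$ if $u^2\le t$ [20].

Apply these bounds and the bound on $|\phi|$ on the event $\min_sT_{j,s}\ge\gamma b$. The complement contributes at most $Ce^{-\gamma b}$. This term is absorbed in (1), because $|z|$ is bounded and $\hat\kappa_j$ vanishes for $|\nu|>b\sqrt d$. We also obtain $\hat\kappa_j(\nu)\ge\gamma b^{-d/2}$ for $b\ge C\langle\nu\rangle^2$. Summing over $b\le B$ gives the remaining claims. ∎

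## Appendix C: Risk of the interpolant

In this appendix, $d\ge3$ and $N^{2/d+\varepsilon}\le B\le N^2$. Nearby inputs with different labels are expensive to fit. We measure this cost by
$$\omega_i=\prod_{l\ne i}\max\big\{1,\,(B|x_i-x_l|^2)^{-1}\big\}.$$
Since $|z|^{-2}$ is locally integrable for $d\ge3$, each factor has conditional mean at most $1+CB^{-d/2}$ given $x_i$. Also, $\mathbb P(\omega_i>1)\le C\rho$. Hence
$$\mathbb E[\omega_i\mid x_i]\le1+C\rho,\qquad\mathbb E[\omega_i1_{\omega_i>1}]\le C\rho.\tag{3}$$

The second inequality in the next lemma is a sampling inequality, in the sense of scattered data approximation [21].

**Lemma C.1.** *On an event $\mathcal E_0$ of probability at least $1-C/N$, determined by the inputs,*
$$K\succeq\gamma B\operatorname{diag}(1/\omega_i)\succeq N^{-2}I,\tag{4}$$
$$\|h\|_\mu^2\le\frac CN\sum_ih(x_i)^2+C\lambda\|h\|_{\mathcal H}^2\qquad\text{for all }h\in\mathcal H.\tag{5}$$

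*Proof.* Join two inputs if their distance is at most $\varrho=B^{-1/2}\log^2N$, and call the connected components clusters. Let $m_0=\lceil4/\varepsilon\rceil$. A cluster of more than $m_0$ points contains a point with $m_0$ others within distance $m_0\varrho$. This has probability at most $N(C\rho\log^{2d}N)^{m_0}\le1/N$. We discard that event. By (3) and Markov's inequality, we may also assume that $\max_i\omega_i\le N^2$.

*Proof of (4).* Let $g(z)=\prod_s\phi(z^{(s)})$ and $t=\lfloor\gamma B/m_0\rfloor$. Choose unit vectors $u_i$ with $\langle u_i,u_l\rangle=g(x_i-x_l)^t$. Let $D$ be the Gram matrix of the vectors $u_i^{\otimes m_0}$. For $i$ in a cluster $\mathcal C$, put
$$u_i^*=u_i^{\otimes(m_0-|\mathcal C|+1)}\otimes\bigotimes_{l\in\mathcal C\setminus\{i\}}\frac{u_i-\langle u_i,u_l\rangle u_l}{1-\langle u_i,u_l\rangle^2}.$$
Then $\langle u_i^*,u_l^{\otimes m_0}\rangle=\delta_{il}$ for $l\in\mathcal C$. Since $1-g(z)^{2t}\ge\gamma\min(1,B|z|^2)$, we have $\|u_i^*\|^2\le C\omega_i$.

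For $v$ supported on $\mathcal C$, Cauchy–Schwarz now gives $v_i^2\le C\omega_i\,v^\top Dv$. Summing over $i\in\mathcal C$ shows that each cluster block of $D$ dominates $\gamma\operatorname{diag}(1/\omega_i)$. Entries between different clusters are at most $e^{-\gamma\log^4N}$ in absolute value, which is negligible because $\omega_i\le N^2$. Thus $D\succeq\gamma\operatorname{diag}(1/\omega_i)$.

For an angle in a layer $b\ge B/2$, all $T_{j,s}$ are at least $m_0t$ with probability at least $1/2$. In that case, the kernel matrix of $\prod_s\phi^{T_{j,s}}$ is the entrywise product of $D$ with a positive semidefinite matrix of unit diagonal. By the Schur product theorem, it obeys the same diagonal lower bound. All other contributions to $K$ are positive semidefinite, so (4) follows.

*Proof of (5).* Split $k=k_0+k_1$ into the layers $b\le B_0=B/\log^2N$ and the rest. By Aronszajn's sum rule [22], we can write $h=h_0+h_1$ with $\|h\|_{\mathcal H}^2=\|h_0\|_{\mathcal H_0}^2+\|h_1\|_{\mathcal H_1}^2$, where $\mathcal H_0$ and $\mathcal H_1$ are the spaces of $k_0$ and $k_1$.

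By (1), $\hat k_1\le CB_0^{1-d/2}=C\lambda\rho\log^{d-2}N\le C\lambda$. The kernel matrix of $k_1$ has absolute row sums at most $Cm_0B+CNBe^{-\gamma\log^2N}\le CB$. Therefore both $\|h_1\|_\mu^2$ and $\frac1N\sum_ih_1(x_i)^2$ are at most $C\lambda\|h_1\|_{\mathcal H_1}^2$.

For $h_0$ we use the matrix Chernoff bound [23]. It states that if $X_1,\dots,X_N$ are independent positive semidefinite $r\times r$ matrices with mean $I$ and norm at most $L$, then $\frac1N\sum_iX_i\succeq I/2$ except with probability $re^{-N/(8L)}$. On $\mathcal H_0$, let $\Sigma_x=k_0(\cdot,x)\otimes k_0(\cdot,x)$ and $\Sigma_0=\mathbb E\,\Sigma_x$, and take
$$X_i=(\Sigma_0+\lambda)^{-1/2}(\Sigma_{x_i}+\lambda)(\Sigma_0+\lambda)^{-1/2}.$$
Here $r\le(2B+1)^d$ and $L\le1+CB_0/\lambda\le CN/\log^2N$. So, except with probability $1/N$,
$$\|h_0\|_\mu^2\le\frac2N\sum_ih_0(x_i)^2+2\lambda\|h_0\|_{\mathcal H_0}^2 .$$
The triangle inequality gives (5). ∎

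**Lemma C.2 (Variance).** *Let $L_i$ be the interpolant of the $i$-th unit vector. If $B\le N$, then $\mathbb E\big[1_{\mathcal E_0}\sum_i\|L_i\|_\mu^2\big]\le CV$.*

*Proof.* On $\mathcal E_0$ we have $\|L_i\|_{\mathcal H}^2=(K^{-1})_{ii}\le C\omega_i/B$, so (5) gives $\|L_i\|_\mu^2\le C\omega_i/N$. By (3), the indices with $\omega_i>1$ contribute at most $C\rho\le CV$.

Define $\Sigma$ on $\mathcal H$ by $\langle h,\Sigma h\rangle=\|h\|_\mu^2$. Let $\Pi_i$ be the orthogonal projection onto the functions that vanish at every $x_l$ with $l\ne i$. Then $L_i=(K^{-1})_{ii}\,\Pi_ik(\cdot,x_i)$. Put $Q_i=\Pi_i\Sigma\Pi_i$. If $\omega_i=1$, then on $\mathcal E_0$,
$$\|L_i\|_\mu^2\le CB^{-2}\langle k(\cdot,x_i),Q_ik(\cdot,x_i)\rangle .$$

Since $h(x_i)^2\le CB\|h\|_{\mathcal H}^2$, inequality (5) shows that $\mathcal E_0$ is contained in the event $\|Q_i\|\le C\lambda$. Neither this larger event nor $Q_i$ depends on $x_i$. Averaging the inner product over $x_i$ gives $\operatorname{Tr}\Sigma Q_i=\operatorname{Tr}Q_i^2$.

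For the uniform measure, $\Sigma$ has eigenvalues $\hat k(\nu)$. The density bound and the min–max principle therefore bound the remaining contribution by
$$CNB^{-2}\sum_\nu\min\{\lambda,\hat k(\nu)\}^2 .$$
For $d\ge5$, put $\Omega=\lambda^{-1/(d-2)}$. By (2), the sum is at most $C\lambda^2\Omega^d$, and the total is at most $C\Omega^d/N=CV$. For $d=3$ and $d=4$, Parseval's identity bounds the sum by $C\int\min(B,|z|^{-2})^2\,dz$. This is at most $C\sqrt B$ and $C\log B$, respectively. ∎

**Proof of Theorem A.2, given Theorem A.1.** The event $\mathcal E$ constructed below is contained in $\mathcal E_0$, and $\sigma$ is Lipschitz. It thus suffices to bound $h_S-h_\star$ on $\mathcal E_0$.

Given the inputs, the variables $\sigma^{-1}(y_i)-h_\star(x_i)$ are independent, centered and bounded. By Lemma C.2, their interpolant contributes at most $CV$.

For a fixed function $v$, (3)–(5) give
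$$\mathbb E\big[1_{\mathcal E_0}\|\mathcal Iv\|_\mu^2\big]\le\frac CN\sum_i\mathbb E[\omega_iv(x_i)^2]\le C\|v\|_\mu^2 .$$
Fix $u\in\mathcal H$, put $e=u-\mathcal Iu$, and apply this to $v=h_\star-u$. We obtain
$$\mathbb E\big[1_{\mathcal E_0}\|h_S-h_\star\|_\mu^2\big]\le C\big(V+\|h_\star-u\|_\mu^2+\mathbb E[1_{\mathcal E_0}\|e\|_\mu^2]\big).$$
The function $e$ is the orthogonal projection of $u$ onto the functions that vanish on the sample. So (5) gives
$$\|e\|_\mu^2\le C\lambda\langle e,u\rangle_{\mathcal H}\le C\lambda\|u\|_{\mathcal H}^2,\qquad\text{where }\ \|u\|_{\mathcal H}^2=\sum_\nu|\hat u(\nu)|^2/\hat k(\nu).\tag{6}$$

(a) Take for $u$ a fixed trigonometric polynomial arbitrarily close to $h_\star$ in $L^2(\mu)$. By (2), its norm in $\mathcal H$ stays bounded, while $\lambda$ and $V$ tend to zero.

(b) Let $u$ be the Fourier truncation of $h_\star$ to $|\nu|\le\Omega=\lambda^{-1/(d-2)}$. Then $\|h_\star-u\|_\mu\le C\Omega^{-\beta}$. The lower bound in (2) applies because $\Omega^2/B=\rho^{2/(d-2)}\to0$.

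If $2\beta\le d-2$, then $\lambda\|u\|_{\mathcal H}^2\le C\Omega^{-2\beta}$. In the other case we use the usual duality argument. The lower bound on the density and Cauchy–Schwarz in Fourier space give $\langle e,u\rangle_{\mathcal H}\le C\|e\|_\mu\Omega^{d-2-\beta}$. Then (6) yields $\|e\|_\mu\le C\Omega^{-\beta}$.

(c) By (2) and (4), $\|h_S\|_\mu^2\le C\|h_S\|_{\mathcal H}^2\le CB^{-1}\sum_i\omega_i$. The mean of this bound is at most $CN/B$. ∎

## Appendix D: Proof of Theorem A.1

We write $\mathrm{poly}$ for a quantity bounded by $N$ to an absolute power, independently of $M$ and $a$, and of $c$ in the rescaled protocol. The constant $a$ is chosen last. On $\mathcal E_0$, the numbers $q$, $\|K\|$ and $\|K^{-1}\|$ are all at most $\mathrm{poly}$.

Let $\epsilon=M^{-1/3}$, increased by $1/c$ in the rescaled protocol. Put $|w|_m=M^{-1/2}\sum_{j\in m}|w_j|$. By Cauchy–Schwarz,
$$\sum_m|w|_m\le\sqrt q\,\|w\|,\qquad\sum_m|w|_m^2\le q\|w\|^2/M.\tag{7}$$

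Any derivative of a product of rotations is bounded in norm by the product of the $\ell^1$ norms of the angle directions. Hence the first two derivatives of $f_w$ are at most $\mathrm{poly}$. In the rescaled protocol, the second derivative is at most $Cq/c$.

**Lemma D.1.** *With probability at least $1-1/N$, for all $x,x'$ and all $m\le M$,*
$$\Big\|\frac1M\sum_{l\le m}\big(\Gamma_l(x,x')-k(x-x')\,\mathrm{Id}\big)\Big\|\le qM^{-1/3}.$$
*In particular, $|\langle\Phi(x),\Phi(x')\rangle-k(x-x')|\le q\epsilon$.*

*Proof.* The summands are independent and centered. Their entries are bounded by $Cq$ and are $CqB$-Lipschitz in $(x,x')$. Apply Hoeffding's inequality on a grid of mesh $1/(BM)$. The failure probability is at most $CM(BM)^{2d}e^{-\gamma M^{1/3}}$. For the last claim, apply the operator to $G$ and pair the result with $G/2$. ∎

From now on we work on the intersection of this event with $\mathcal E_0$. Let $\mathcal S$ be the span of $|0\rangle$ and $X_1|0\rangle$. Put $\psi_h=e^{-ihG/2}|0\rangle=\cos\frac h2\,|0\rangle+\sin\frac h2\,X_1|0\rangle$.

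**Lemma D.2.** *Let $U=\prod_le^{-i\vartheta_lA_l/2}$, with $A_l$ Hermitian and $\|A_l\|\le1$. Suppose that each partial product $U_{\le l}$, restricted to $\mathcal S$, is within $\delta$ of a phase times $e^{-ih_lG/2}$. Let $h$ be the angle for the full product. Then*
$$\langle0|U^\dagger X_1U|0\rangle=\sin h+O(\delta),\qquad\partial_{\vartheta_l}\langle0|U^\dagger X_1U|0\rangle=\tfrac12\operatorname{Tr}[GA_l]\cos h+O(\delta).$$

*Proof.* The first claim is immediate. The derivative equals $\operatorname{Im}\langle\xi|U_{\le l}^\dagger A_lU_{\le l}|0\rangle$, where $\xi=U^\dagger X_1U|0\rangle$. Since $X_1\psi_h=\psi_{\pi-h}$, we have $\xi=\psi_{\pi-2h}+O(\delta)$. The phases cancel, so the derivative is
$$\operatorname{Im}\langle\psi_{\pi-2h+h_l}|A_l|\psi_{h_l}\rangle+O(\delta).$$
Now use the identity $\operatorname{Im}\langle\psi_s|A|\psi_t\rangle=\frac12\operatorname{Tr}[GA]\sin\frac{s-t}2$, valid for Hermitian $A$. ∎

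**Lemma D.3.** *With $h=\langle w,\Phi(x)\rangle$, and uniformly in $x$,*
$$|f_w(x)-\sigma(h)|+\|\nabla f_w(x)-\sigma'(h)\Phi(x)\|\le\mathrm{poly}\cdot\epsilon .$$
*In the echoed and rescaled protocols, this holds whenever $\|w\|\le\mathrm{poly}$. In the plain protocol, it holds for $w=\sum_i\alpha_i\Phi(x_i)$ with $\|\alpha\|\le\mathrm{poly}$.*

*Proof. Rescaled.* Lemma D.2 at $\vartheta=0$ gives $f_0=0$ and $\nabla f_0=\Phi$. Taylor's theorem bounds the error by $Cq(\|w\|+\|w\|^2)/c$.

In the other two protocols, an error $\delta$ in Lemma D.2 gives a gradient error of norm at most $C\delta\sqrt{p/M}=C\delta\sqrt q$. It is therefore enough to check the hypothesis of that lemma with $\delta=\mathrm{poly}\cdot\epsilon$.

*Echoed.* The average $\bar A_j=\frac14\sum_EEA_jE$ commutes with $Z_\star$ and $Y_1$. It therefore preserves $\mathcal S$, and acts there as $\varphi_jG$ plus a scalar. The echoed block equals
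$$\exp\Big(-\frac i{2\sqrt M}\sum_{j\in m}w_j\bar A_j\Big)+O(|w|_m^2).$$
By (7), these errors sum to at most $\mathrm{poly}/M$, and an incomplete block is within $\mathrm{poly}/\sqrt M$ of the identity. So Lemma D.2 applies. The four gates that share an angle have the same value of $\frac12\operatorname{Tr}[GEA_jE]=\varphi_j$, which cancels the factor $1/4$ in the definition of $w$.

*Plain.* Here $|w|_m\le\mathrm{poly}/M$. Put $\bar h=\sum_i\alpha_ik(x-x_i)$, $R_m=e^{-im\bar hG/(2M)}$ and $U_m=W_m\cdots W_1$. Also put
$$Z_m=\frac1M\sum_{l\le m}\sum_i\alpha_i\big(\Gamma_l(x,x_i)[G]-k(x-x_i)G\big).$$
By Lemma D.1, both $\|Z_m\|$ and $|\bar h-h|$ are at most $\mathrm{poly}\cdot\epsilon$. Expanding one block gives
$$W_l-R_1=-\tfrac i2(Z_l-Z_{l-1})+O(\mathrm{poly}/M^2).$$
Insert this in the telescoping identity
$$R_m^\dagger U_m-I=\sum_{l\le m}R_l^\dagger(W_l-R_1)U_{l-1},$$
and sum by parts. The sequences $R_l$ and $U_l$ have total variation at most $\mathrm{poly}$, so $\|U_m-R_m\|\le\mathrm{poly}\cdot\epsilon$. An incomplete block adds at most $\mathrm{poly}/M$. ∎

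We next define a reference flow. Let $e_i(h)=\ell(\sigma(h),y_i)$. In the plain and echoed protocols, we restrict $e_i$ to $|h|<\pi/2$. With $u=y_i/c$, we then have
$$e_i'(h)=\frac{\sin h-u}{\cos h},\qquad e_i''(h)=\frac{1-u\sin h}{\cos^2h}\ge\frac12,\qquad\frac1{\sigma'(h)}\le C\big(1+|e_i'(h)|\big).\tag{8}$$
The last bound holds because $|u|\le1/c<1$, so $\cos h$ and $\sin h-u$ cannot both be small. The two inequalities in (8) are trivial in the rescaled protocol. Define
$$\dot\alpha=-r,\qquad r_i=e_i'(h_i),\qquad h=K\alpha,\qquad\alpha(0)=0 .$$

**Lemma D.4.** *This flow exists for all times, and*
$$\|r(t)\|^2\le N\,\|K\|\,\|K^{-1}\|\,e^{-\lambda_{\min}(K)t}.\tag{9}$$
*Moreover, $|h_i-\sigma^{-1}(y_i)|\le2|r_i|$, $\sigma'(h_i)\ge1/\mathrm{poly}$ and $\|\alpha\|\le\mathrm{poly}$.*

*Proof.* We have $|r_i(0)|\le1$ and
$$\frac d{dt}\,r^\top Kr=-2\sum_ie_i''(h_i)(Kr)_i^2\le-\lambda_{\min}(K)\,r^\top Kr .$$
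This gives (9). The other bounds follow from (8), which also keeps $h$ away from the boundary of its domain. ∎

The next lemma is needed only under (D3). It limits how much negative curvature the loss can accumulate along the path.

**Lemma D.5.** *Assume (D3), and put $\tau=N/B$. Outside a further event of probability at most $CN^{-1/4}$, determined by the inputs,*
$$\max_i|\partial_f\ell(\sigma(h_i(t)),y_i)|\le C\tau^8e^{-\gamma Bt},\tag{10}$$
$$\sum_i|v^\top\nabla^2f_w(x_i)\,v|\le CN\qquad\text{for }\|v\|=1,\ \|w\|\le\mathrm{poly}.\tag{11}$$

*Proof.* Since $d\ge5$, all inputs are at least $N^{-0.45}$ apart, except with probability $CN^{-1/4}$. Then every $\omega_i$ equals one, so $K\succeq\gamma BI$. Off the diagonal, $|K_{il}|\le C\min(N^{0.9},|x_i-x_l|^{-2})$.

Fix a radius $\varrho\le\pi\sqrt d$, and apply Bernstein's inequality to these upper bounds, conditionally on $x_i$. Except with probability $Ne^{-\gamma N^{0.05}}$, every $i$ satisfies
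$$\sum_{l\ne i,\ |x_i-x_l|\le\varrho}|K_{il}|\le CN\varrho+N^{0.95}.$$
Taking $\varrho=\pi\sqrt d$ gives $\|K\|\le CN$. Taking $\varrho$ to be a small multiple of $1/\tau$ makes the sum at most $k(0)/2$, while the entries at larger distances are at most $C\tau^2$. Combining this with (9), we find $C_0\ge1$ and $\gamma_0>0$ such that
$$|(Kr)_i-k(0)r_i|\le\tfrac12k(0)\|r\|_\infty+C\tau^2\sqrt N\,\|r\|\le k(0)\big(\tfrac12\|r\|_\infty+C_0\tau^4e^{-\gamma_0Bt}\big).$$
We may assume that $\gamma_0B<k(0)/8$.

Put $u(t)=4C_0\tau^4e^{-\gamma_0Bt}$. Suppose that some $|r_i|$ reaches $u$, and consider the first such time. Since $\dot r_i=-e_i''(h_i)(Kr)_i$, we get
$$\frac d{dt}|r_i|\le-k(0)u/8<\dot u,$$
a contradiction. Hence $\|r\|_\infty\le u$. Now (10) follows from $\partial_f\ell=r_i/\sigma'(h_i)$ and (8).

For (11), divide the blocks into $J=\lfloor M^{1/6}\rfloor$ consecutive groups $g$ of at most $2M/J$ blocks each. Put $|v|_g=\sum_{m\in g}|v|_m$, so that $\sum_g|v|_g^2\le2q\|v\|^2/J$. Also put $H_g(x)=M^{-1/2}\sum_{j\in g}v_jA_j(x)$.

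At $w$, the derivative of the product over $g$ in direction $v$ is within $|w|_g|v|_g$ of $-\frac i2H_g$. Its second derivative has norm at most $|v|_g^2$. The product rule gives
$$|v^\top\nabla^2f_w(x)\,v|\le C\Big(\sum_g\|H_g(x)\|\Big)^2+\frac{\mathrm{poly}}J\le CJ\sum_g\|H_g(x)\|_{\rm HS}^2+\frac{\mathrm{poly}}J .$$

Let $v_g$ be the restriction of $v$ to $g$. The map $v_g\mapsto(H_g(x_i))_i$, composed with its adjoint, has blocks $\frac2M\sum_{m\in g}\Gamma_m(x_i,x_{i'})$. By Lemma D.1, this operator has norm at most $4\|K\|/J+4NqM^{-1/3}\le CN/J$. So $\sum_i\|H_g(x_i)\|_{\rm HS}^2\le CN\|v_g\|^2/J$, and (11) follows. ∎

**Proof of Theorem A.1.** Let $\mathcal E$ be the intersection of the events in Lemmas C.1 and D.1 and, under (D3), Lemma D.5. Put
$$\bar w(t)=\sum_i\alpha_i(t)\Phi(x_i),\qquad F_0(w)=\sum_ie_i(\langle w,\Phi(x_i)\rangle),\qquad T=N/\lambda_{\min}(K)\le\mathrm{poly}.$$
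The function $F_0$ is convex on its domain.

By Lemmas D.1, D.3 and D.4, there is a radius $\delta=1/\mathrm{poly}$ such that, on every ball of radius $\delta$ about $\bar w(t)$, all arguments of $\ell$ and $e_i$ stay at least $1/\mathrm{poly}$ away from their singularities. On these balls, the first two derivatives of $F$ and $F_0$ are at most $\mathrm{poly}$. The same lemmas give
$$\|\dot{\bar w}+\nabla F(\bar w)\|\le\mathrm{poly}\cdot\epsilon .$$
Below, $\delta$ may be decreased by a further polynomial factor.

*Step 1: the flow follows $\bar w$ until time $T$.* Let $w(t)$ be the gradient flow of $F$, and put $\Delta=\|w-\bar w\|$. While $\Delta\le\delta$, we claim that
$$\langle w-\bar w,\nabla F(w)-\nabla F(\bar w)\rangle\ge-\zeta(t)\Delta^2-\mathrm{poly}\cdot\epsilon\,\Delta ,$$
with $\zeta$ as follows.

- Under (D1), take $\zeta=0$. Lemma D.3 gives $\|\nabla F-\nabla F_0\|\le\mathrm{poly}\cdot\epsilon$ on the whole ball, and $\nabla F_0$ is monotone.
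- Under (D2), take $\zeta=\mathrm{poly}$, by the bound on $\nabla^2F$.
- Under (D3), convexity of $\ell$ in $f$ gives $\nabla^2F\succeq\sum_i\partial_f\ell\;\nabla^2f_w(x_i)$. By Lemma D.5, we may take $\zeta=CN\tau^8e^{-\gamma Bt}+\mathrm{poly}\cdot(\delta+\epsilon)$. For small $\delta$ and large $a$, this gives $\int_0^T\zeta\le C\tau^9+1\le\log N$.

By Grönwall's inequality, $\Delta\le\mathrm{poly}\cdot\epsilon'$, where $\epsilon'=\epsilon\exp\int_0^T\zeta$. In all three cases, choosing $a$ large makes $\epsilon'$ smaller than any prescribed inverse power of $N$. So $\Delta$ never reaches $\delta$, and the bound holds on all of $[0,T]$.

*Step 2: the flow converges nearby.* By Lemmas D.1, D.3 and D.4, the Gram matrix of the gradients $\nabla f_w(x_i)$ at $w=\bar w(T)$ is within $\mathrm{poly}\cdot\epsilon$ of
$$\operatorname{diag}(\sigma'(h_i))\,K\operatorname{diag}(\sigma'(h_i))\succeq I/\mathrm{poly}.$$
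For small $\delta$, a lower bound of this form holds throughout the ball about $\bar w(T)$.

Both losses are strongly convex in $f$ and vanish at $f=y$, so $(\partial_f\ell)^2\ge\gamma\ell$. Hence $\|\nabla F\|^2\ge F/\mathrm{poly}$ on the ball. We apply the standard path-length argument [24]. While the flow is in the ball, $F$ decays exponentially and
$$\|\dot w\|\le-\mathrm{poly}\cdot\frac d{dt}\sqrt F .$$
Since $e_i(h_i)\le r_i^2$, inequality (9) and Step 1 give $F(w(T))\le\mathrm{poly}\cdot(\epsilon'+e^{-N})$. For large $a$, the remaining path is therefore too short to leave the ball. The flow converges to a point $\hat w$ with $F(\hat w)=0$.

Finally, $h_S=\sum_i\alpha_i(\infty)k(\cdot,x_i)$, and so
$$\sup_x|f_{\hat w}(x)-\sigma(h_S(x))|\le\mathrm{poly}\cdot\big(\|\hat w-\bar w(T)\|+\epsilon+\|\alpha(T)-\alpha(\infty)\|\big).$$
This is at most $1/N$ for large $a$. ∎

## Appendix E: Proof of Proposition A.4

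Let $r\le p\le N$ be the dimension of the span of the features $\varphi_j$. We first show that $r\ge B$ almost surely.

For each $b\le B$, take an angle $j$ in the first column of layer $b$, on the qubit that receives $x^{(1)}$. Then $\varphi_j$ has degree at most $b-1$ in $x^{(1)}$. In the chain of Lemma B.1, that qubit stays in the support throughout with positive probability. So $\mathbb E|\hat\varphi_j(\nu)|^2$, which is a positive multiple of $\hat\kappa_j(\nu)$, is nonzero for some $\nu$ with first entry $b-1$.

The coefficient $\hat\varphi_j(\nu)$ is a real-analytic function of the Haar gates, which range over a connected group. It is therefore almost surely nonzero. The features thus include $B$ different degrees, and $r\ge B$.

The rest is the classical variance bound for least squares (see Ref. [25]). Let $\Psi$ be an $L^2(\mu)$-orthonormal basis of the span, and put $\hat\Sigma=\sum_i\Psi(x_i)\Psi(x_i)^\top$. A nonzero trigonometric polynomial vanishes only on a null set, so $\hat\Sigma$ is almost surely invertible.

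Gradient flow converges to the least-squares fit in the span. Its variance over the labels, integrated against $\mu$, is at least
$$v_0\operatorname{Tr}\hat\Sigma^{-1}\ge v_0r^2/\operatorname{Tr}\hat\Sigma .$$
Given the initialization, $\mathbb E\operatorname{Tr}\hat\Sigma=Nr$. By Markov's inequality, the variance is at least $\delta v_0r/N\ge\delta v_0B/N$ with probability at least $1-\delta$. ∎
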